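# Perfect Prediction with Uniformly Cut Pies: a Coase Theorem and a Comparison with Backward Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finite games in extensive form with perfect information, this paper asks whether players who reach the Perfect Prediction Equilibrium (PPE) of Fourny, Reiche and Dupuy earn more than players who reach the Subgame Perfect Equilibrium (SPE).

Each outcome is given a pie, and the pies are cut among the players independently and uniformly at random. The distribution of the PPE outcome then depends on the sizes of the pies alone: neither the shape of the tree nor who moves where has any effect. If the sizes are also exchangeable, then on every tree the total payoff of the PPE first-order stochastically dominates that of the SPE. For arbitrary sizes, two players at the PPE obtain on average at least 3/4 of the largest pie. This constant is sharp, and the SPE guarantees no positive fraction.

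These results come from representing both equilibria as auctions among the outcomes, which also gives each player's expected PPE payoff in closed form. The uniform cut matters. Among cuts with full support and atomless shares, it is the only one that makes the tree irrelevant. With two players, the dominance can fail for every other symmetric Beta cut.

## 1 Introduction

A finite game with perfect information and strict preferences is usually solved by backward induction, which yields its Subgame Perfect Equilibrium (SPE). Fourny, Reiche and Dupuy (2014), following Dupuy (2000), solve it from the root instead. Their players believe that every move has been correctly anticipated, and they discard each outcome whose anticipation would have led an earlier player elsewhere. Exactly one outcome survives, the Perfect Prediction Equilibrium (PPE), and it is Pareto-optimal. After Newcomb's problem, these players are called one-boxers, and those who reach the SPE two-boxers.

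### 1.1 Do one-boxers get rich?

The best-known argument for taking one box is that those who do so end up with the money (Lewis, 1981). Fourny et al. (2014) close their paper by suggesting a similar reward in games, on the grounds of Pareto optimality.

Pareto optimality does not establish such a reward. The PPE need not be a Pareto improvement of the SPE, and its total payoff can be lower. A comparison must therefore average over payoffs, and one would expect its result to depend on the tree, since the tree decides who can preempt whom.

We show that when each outcome's total payoff is shared uniformly at random, the tree has no influence on the distribution of the outcome that one-boxers reach. It only governs how the gains are divided. This is the invariance associated with Coase (1960), obtained here without bargaining or side payments. When the totals are also exchangeable, there is no tree on which two-boxers collectively do better on average.

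### 1.2 The assumptions

Unless stated otherwise, the games are:

- **finite, with perfect information,** without chance moves, and played by $n\ge2$ players;
- **made of pies:** each outcome $a$ has a size $s_a>0$, which is the sum of the players' payoffs at $a$;
- **uniformly cut:** given the sizes, the payoff vectors $x^a$ are independent, and $x^a$ is uniform on the simplex $\{x\ge0: x_1+\dots+x_n=s_a\}$;
- **drawn before play:** the players know all payoffs, and their preferences are almost surely strict.

The sizes are arbitrary fixed numbers, except where we take them to be *exchangeable*, meaning that their joint law is invariant under permutations of the outcomes. Exchangeable sizes cover three familiar models:

1. any fixed list of pies, dealt to the outcomes at random;
2. independent payoff vectors, uniform on $\{x\ge0:\sum_i x_i\le1\}$;
3. independent exponential payoffs of mean 1, which correspond to independent Gamma$(n)$ sizes.

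Both equilibria are ordinal, so the third model also covers uniformly random strict preferences.

### 1.3 Outline of the paper

Section 2 recalls the PPE and writes both equilibria as elimination procedures. Section 3 turns these procedures into auctions and states the results. Section 4 discusses earlier work. The annexes contain all proofs and a check by hand on the smallest games.

## 2 Elimination of Outcomes

### 2.1 Trees and running examples

A *tree* is rooted and has a set $O$ of $N\ge2$ leaves, the outcomes. Each node $v$ has an owner $p_v$, who moves there, and a set $F(v)$ of at least two offspring, which are nodes or outcomes. We write $D(v)$ for the set of outcomes below $v$, with $D(a)=\{a\}$ for an outcome $a$. For vectors, $|x|$ is the sum of the coordinates, and $x>\theta$ is meant coordinatewise. Players 1 and 2 are called Peter and Mary.

Three trees serve as examples.

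- In the **dictatorship**, Peter picks one of the $N$ outcomes.
- In the **trust tree**, Peter either takes an exit or lets Mary pick one of $M$ other outcomes. For $M=2$ this is the **biped**, with exit $e$ and Mary's outcomes $b,c$.
- In the **alternating tree**, which is complete and binary, Peter and Mary move in turn, Peter first.

### 2.2 The Perfect Prediction Equilibrium

We take as our definition the "quick algorithm", which Fourny et al. (2014) prove to compute the PPE.

**Definition 1** (PPE). Start at the root with $I=O$. At a node $v$, move to the offspring $v'$ below which lies $p_v$'s favourite outcome in $I$. Replace $I$ by the set of outcomes in $I\cap D(v')$ that $p_v$ prefers to every outcome in $I\setminus D(v')$. The PPE is the outcome finally reached.

### 2.3 Two ways of eliminating outcomes

**Definition 2** (Elimination procedure). An elimination procedure has $N-1$ steps. At step $k$ it names a player $i_k$ and a set $A_k$ of at least two remaining outcomes, both determined by the sequence of outcomes eliminated so far. It then eliminates the outcome $a_k\in A_k$ that is worst for $i_k$. The last outcome left is the *winner* $w$. The procedure is *plenary* if $A_k$ is always the set of all remaining outcomes.

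**Lemma 1.** *On each tree, the SPE is the winner of an elimination procedure. The PPE is the winner of the plenary procedure in which $i_k$ owns the last common ancestor of the remaining outcomes.*

*Example 1.* The assurance game is the biped with $x^e=(0,0)$, $x^b=(1,1)$ and $x^c=(-1,2)$. In the SPE, Mary eliminates $b$ and Peter eliminates $c$, leaving $e$. In the PPE, Peter eliminates $c$ and then $e$, leaving $b$.

## 3 Welfare at the Perfect Prediction Equilibrium

### 3.1 An auction among the outcomes

One player's share of a uniformly cut pie of size $s$ has survival function and density
$$\psi_s(t)=(1-t/s)_+^{\,n-1},\qquad f_s(t)=(n-1)s^{1-n}(s-t)^{n-2}\,\mathbf 1[t<s]\qquad(t\ge0).$$
The whole payoff vector satisfies $\Pr(x>\theta)=\psi_s(|\theta|)$ for $\theta\ge0$. The chance that an outcome meets a list of demands thus depends only on their sum, as if the outcome had a single budget from which to pay them.

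**Definition 3** (Accounts, record, auction). Fix an elimination procedure. Each outcome $a$ has an *account* $\theta^a\in\mathbb R^n$, initially zero. Each step $k$ has a *price* $y_k$, and every $a\in A_k\setminus\{a_k\}$ then replaces $\theta^a_{i_k}$ by $\max(\theta^a_{i_k},y_k)$. The *record* is the sequence $(a_k,y_k)_{k<N}$.

- In the *game*, $a_k$ is as in Definition 2, and $y_k=x^{a_k}_{i_k}$.
- In the *auction*, each outcome has a budget $z_a>0$ in place of a payoff vector. At step $k$, each $a\in A_k$ bids $z_a-\sum_{j\ne i_k}\theta^a_j$, the part of its budget that it has not promised to other players. The lowest bidder is $a_k$, and its bid is $y_k$.

*Example 2.* On the biped, let $(z_e,z_b,z_c)=(3,4,2)$. In the SPE auction, $b$ outbids $c$ by promising 2 to Mary. It then has only 2 left for Peter, and loses to $e$. In the PPE auction, all three outcomes bid for Peter, and $b$ wins.

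**Theorem 1** (Auction representation). *Fix the sizes and an elimination procedure. Let the pies be uniformly cut, and let the budgets $z_a$ be independent with densities $f_{s_a}$. Then almost surely each step of the auction has a unique lowest bidder, and the records of the game and of the auction have the same law.*

### 3.2 A Coase theorem

In a plenary procedure, all remaining outcomes have made the same promises, so the largest budget wins.

**Theorem 2** (Invariance). *For any sizes, with uniformly cut pies, and on every tree,*
$$\Pr(\mathrm{PPE}=a)=\int_0^\infty f_{s_a}(t)\prod_{b\ne a}\bigl(1-\psi_{s_b}(t)\bigr)\,dt .$$
*In particular, the PPE outcome has the same law as under the dictatorship.*

*Example 3.* With two players and pies of sizes 1, 2 and 3, the PPE reaches them with probabilities $2/36$, $11/36$ and $23/36$. This holds wherever they are placed on the biped, and whoever moves first.

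### 3.3 One-boxers against two-boxers

Under backward induction, a large budget can be used up inside a subgame and then lose to a smaller one, as in Example 2. This leads to our main result.

**Theorem 3** (Dominance). *Let the sizes be exchangeable and the pies uniformly cut. For every elimination procedure, with winner $w$, and every $t$,*
$$\Pr(s_w>t)\le\Pr(s_{\mathrm{PPE}}>t).$$
*In particular, on every tree,*
$$\Pr(s_{\mathrm{SPE}}>t)\le\Pr(s_{\mathrm{PPE}}>t).$$
*The latter inequality is strict whenever at least two players own nodes and $\Pr(\min_a s_a\le t<\max_a s_a)>0$.*

The theorem has a form that involves no addition of utilities. For a law $\mu$ on $\mathbb R^n$, let $d(x)=\mu\{x':x'>x\}$ be the probability that a fresh draw Pareto-improves on $x$.

**Corollary 1** (Ordinal form).

1. *Let the payoff vectors be independent with a common law $\mu$. Suppose that $\mu$ has atomless marginals, and has independent coordinates or, more generally, an Archimedean survival copula. Then $d(x^{\mathrm{PPE}})$ has the same law on all trees with $N$ outcomes, and $d(x^{\mathrm{SPE}})$ is stochastically at least as large.*
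2. *Let $r_i$ be the rank of the equilibrium outcome for player $i$, with 1 the best. On every tree, the average of $r_1\cdots r_n$ over all $(N!)^n$ profiles of strict preferences is exactly $\left(\frac{N+1}2\right)^{n-1}$ for the PPE. It is strictly larger for the SPE if at least two players own nodes.*

*Example 4.* On the biped, the average product of the two ranks is $2$ for the PPE and $20/9$ for the SPE (Section 7).

### 3.4 A guaranteed fraction of the largest pie

Let
$$\rho_n=\min_{0\le t\le1}\bigl(t+(1-t)^n\bigr)=1-\Bigl(1-\frac1n\Bigr)n^{-1/(n-1)}.$$
Thus $\rho_2=3/4$, and $\rho_n\sim(\ln n)/n$ for large $n$.

**Theorem 4** (Guarantee). *Let the pies be uniformly cut.*

1. *For all sizes and all trees, $\mathbb E\,s_{\mathrm{PPE}}\ge\rho_n\max_a s_a$.*
2. *For each $\varepsilon>0$ and all large $N$, every elimination procedure has $\mathbb E\,s_w\le(\rho_n+\varepsilon)\max_a s_a$ for some sizes.*
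3. *For each $\varepsilon>0$, there are a tree and a list of sizes with $\mathbb E\,s_{\mathrm{SPE}}\le\varepsilon\max_a s_a$, even when the list is dealt at random.*

For comparison, the direct argument from Pareto optimality gives the fraction $1/n^2$. Some player gets at least her share of the largest pie, and the smallest share of a unit pie has mean $1/n^2$.

*Example 5.* On the trust tree with two players, put a pie of size 1 at the exit and pies of size $1/2$ elsewhere. As $M\to\infty$, Mary's favourite outcome leaves Peter almost nothing, so he exits and $\mathbb E\,s_{\mathrm{SPE}}\to1$. By Theorem 2, $\mathbb E\,s_{\mathrm{PPE}}\to3/4$. Exchangeability therefore cannot be dropped from Theorem 3. By Theorem 4, this factor $4/3$ is the most that two two-boxers can gain, whereas the factor that they can lose is unbounded.

### 3.5 The value of a node

The tree does decide who gets the money. For $B\subseteq O$, let $m(B)=\mathbb E\max_{a\in B}x^a_1$ be a dictator's expected payoff from the menu $B$, with $m(\emptyset)=0$. Let
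$$\Delta(v)=m(O)-m\bigl(O\setminus D(v)\bigr)$$
be what a dictator would lose if the outcomes below $v$ were removed.

**Theorem 5** (Division of the gains). *For any sizes, with uniformly cut pies, the expected payoff of player $i$ at the PPE is*
$$\sum_{a\in O}\Delta(a)\;+\sum_{v:\,p_v=i}\Bigl(\Delta(v)-\sum_{v'\in F(v)}\Delta(v')\Bigr).$$

Each node is thus worth a fixed amount to its owner, whoever owns the other nodes. The formula is linear in $m$, so it can be averaged over random sizes. For independent exponential payoffs of mean 1, $m(B)$ is the harmonic number $H_{|B|}$, the first sum equals 1, and the expected total is $H_N+n-1$.

*Example 6.* With exponential payoffs on the biped, Peter and Mary expect $(5/3,\,7/6)$ at the PPE and $(3/2,\,5/4)$ at the SPE.

On the alternating tree, all the nodes other than the root are together worth $2(H_N-H_{N/2})-1$. At the PPE, Mary therefore expects less than $2\ln2$ at every depth. At even depth, backward induction gives each player $H_{\sqrt N}$. The advantage of one-boxers is collective, and a given player can lose much by it.

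### 3.6 The role of the uniform cut

A general *cut* is a law $\nu$ on the unit simplex. The payoffs are then $x^a=s_aW^a$, where the $W^a$ are independent with law $\nu$.

**Proposition 1** (Converse of the invariance). *Let $\nu$ have full support and atomless coordinates. Suppose that, for every set of outcomes and all sizes, the PPE outcome has the same law on all trees. Then $\nu$ is uniform.*

**Proposition 2** (Other Beta cuts). *Take two players, independent Gamma$(2\alpha)$ sizes and a Beta$(\alpha,\alpha)$ cut, so that all payoffs are independent Gamma$(\alpha)$ variables. Then $\mathbb E\,s_{\mathrm{SPE}}\le\mathbb E\,s_{\mathrm{PPE}}$ holds on every tree if and only if $\alpha=1$.*

## 4 Related Work

### 4.1 The welfare of perfect predictors

Fourny et al. (2014) prove the Pareto optimality of the PPE and compare it with the SPE on the 18 biped games. Fourny (2017a) presents Pareto optimality as a reason to adopt this form of rationality, while noting that it does not always pay more. For the normal-form counterpart of the PPE (Fourny, 2017b), Fourny and Sulser (2021) give numerical data on social utility in sampled $3\times3$ games. We know of no earlier theorem on the distribution of the PPE, or comparing its total payoff with that of the SPE on general trees.

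### 4.2 Random games

Cohen (1998) studies the inefficiency of Nash equilibria in random games in normal form. The closest work in extensive form is that of Arieli and Babichenko (2016). They show, among other results, that with payoffs uniform on a planar convex body, the SPE of the alternating tree concentrates at a Pareto-efficient point as the depth grows.

Their domains are more general than ours, while our results hold on every finite tree. The two settings meet at the triangle $\{x\ge0:x_1+x_2\le1\}$. There, a dictator's payoff falls short of 1 by the square root of the minimum of $N$ uniform variables, and on average half of this shortfall goes to nobody. Theorems 2 and 3 then give, on every tree,
$$\mathbb E(1-s_{\mathrm{SPE}})\ \ge\ \mathbb E(1-s_{\mathrm{PPE}})=\frac12\prod_{k=1}^N\frac{2k}{2k+1}\sim\frac{\sqrt\pi}{4\sqrt N}.$$

### 4.3 Voting by veto

A plenary procedure with a fixed order of players is sincere voting by successive vetoes (Mueller, 1978). Bouveret et al. (2017) look for orders that approximate the Borda rule under random preferences, and Pavloff et al. (2022) study strategic vetoes. The proof of Theorem 2 applies to all plenary procedures. With uniformly cut pies, the order of sincere vetoes therefore has no effect on the law of the winner.

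### 4.4 Ideas from statistics

Three classical ideas enter the proofs.

- Laws whose survival function depends only on the sum of the coordinates are known as Schur-constant or $\ell_1$-norm symmetric (Barlow and Mendel, 1992; McNeil and Nešlehová, 2009).
- Removing extreme points from an independent, identically distributed sample produces statistically equivalent blocks, whose masses have a law that does not depend on the directions used (Tukey, 1947; Fraser, 1951). This is a close precursor of Theorem 2 for independent, identically distributed sizes. Theorem 1 allows unequal laws, and also comparisons within subsets, which backward induction requires.
- The exchange argument in the proof of Theorem 3 is the usual one for showing that it is optimal to select the largest observation under monotone likelihood ratios (Bahadur and Goodman, 1952; Eaton, 1967).

## 5 Conclusion

With uniformly cut pies, both equilibria are auctions among the outcomes. Perfect prediction awards the game to the largest budget, while backward induction lets budgets be spent in separate subgames. Table 1 lists the consequences.

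*Table 1. The two equilibria with uniformly cut pies.*

| | SPE | PPE |
|---|---|---|
| Bidders at each step | Survivors of one subgame | All remaining outcomes |
| Law of the outcome | Depends on the tree | Same on all trees |
| Total payoff, exchangeable sizes | Stochastically at most that of the PPE | Maximal among elimination procedures |
| Guaranteed expected fraction of the largest pie | $0$ | $\rho_n$ ($3/4$ for two players) |

Proposition 2 settles the comparison among symmetric Beta cuts. We do not know whether some non-uniform cut with full support, outside this family, preserves the dominance on all trees.

## 6 Annex - Proofs

**Proof (Lemma 1).** For the SPE, visit the nodes in a fixed order in which offspring come before their parents. When $v$ is visited, exactly one outcome remains below each of its offspring, namely the backward induction outcome of that subgame. Let $p_v$ eliminate her worst remaining outcome in $D(v)$ until one is left.

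For the PPE, suppose that Definition 1 has reached $v$ with the set $I$, and that $I$ is also the set remaining in the plenary procedure. If $I$ lies below a single offspring, Definition 1 moves there and discards nothing.

Otherwise $v$ is the last common ancestor of $I$, and $p_v$ eliminates outcomes from the worst upwards until those left lie below a single offspring. She never eliminates her favourite, so this offspring is the $v'$ of Definition 1. She stops exactly when the best outcome of $I\setminus D(v')$ has gone. The remaining set is therefore the new $I$, and we conclude by induction. ∎

**Proof (Theorem 1).** Write $f_a,\psi_a$ for $f_{s_a},\psi_{s_a}$. Fix an order of elimination $\pi=(a_1,\dots,a_{N-1})$ allowed by the procedure. It determines the winner $w$ and all the pairs $(i_k,A_k)$. For prices $y\in(0,\infty)^{N-1}$, the final accounts are
$$\theta^a_j(y)=\max\Bigl(\{0\}\cup\bigl\{y_k: i_k=j,\ a\in A_k\setminus\{a_k\}\bigr\}\Bigr).$$
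The account of $a_k$ depends only on $y_1,\dots,y_{k-1}$. Put
$$t_k(y)=y_k+\sum_{j\ne i_k}\theta_j^{a_k}(y).$$
We show that in both models, the probability of the order $\pi$ with prices in a Borel set $B$ is $\int_Bg_\pi(y)\,dy$, where
$$g_\pi(y)=\psi_w\bigl(|\theta^w(y)|\bigr)\prod_{k=1}^{N-1}\mathbf 1\bigl[y_k>\theta^{a_k}_{i_k}(y)\bigr]\,f_{a_k}\bigl(t_k(y)\bigr).\tag{1}$$

*The game.* Consider one uniformly cut pie of size $s$. Given $x_i=y<s$, the other coordinates are uniform on the simplex with sum $s-y$. For $\theta\ge0$ and $\tau=\sum_{j\ne i}\theta_j$, it follows that
$$f_s(y)\Pr\bigl(x_j>\theta_j\ \forall j\ne i\mid x_i=y\bigr)=f_s(y)\Bigl(1-\frac{\tau}{s-y}\Bigr)^{n-2}\mathbf 1[y+\tau<s]=f_s(y+\tau).\tag{2}$$

Let $Y_k=x^{a_k}_{i_k}$, whether or not $\pi$ occurs. The order is $\pi$ exactly when $x^a_{i_k}>Y_k$ for all $k$ and all $a\in A_k\setminus\{a_k\}$. Payoffs are almost surely positive, so this means that $x^a>\theta^a(Y)$ for all $a$.

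The $Y_k$ belong to different outcomes. They are therefore independent, and the vectors $x^a$ remain independent given $Y=y$. By (2), the density of $Y_k$ times the conditional probability that $x^{a_k}>\theta^{a_k}(y)$ is the $k$-th factor of (1). The winner contributes $\Pr(x^w>\theta^w(y))=\psi_w(|\theta^w(y)|)$.

*The auction.* The auction has record $(\pi,y)$, with a unique lowest bidder at each step, exactly when two conditions hold for every $k$. First, $z_{a_k}=t_k(y)$. Second, every $a\in A_k\setminus\{a_k\}$, with account $\theta$ just before step $k$, satisfies
$$z_a>y_k+\sum_{j\ne i_k}\theta_j .\tag{3}$$

Step $k$ changes the total of this account to the larger of $|\theta|$ and the right side of (3). Taken together, the inequalities (3) for a given outcome $a$ thus say that $z_a>|\theta^a(y)|$. For $a=a_k$, whose budget is $t_k(y)$, this is the condition $y_k>\theta^{a_k}_{i_k}(y)$. For $a=w$, it has probability $\psi_w(|\theta^w(y)|)$.

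Finally, $t_k(y)-y_k$ depends only on $y_1,\dots,y_{k-1}$. The map $y\mapsto(t_k(y))_k$ is therefore a composition of shears, so it is injective and preserves Lebesgue measure. Changing variables from $(z_{a_k})_k$ to $y$ gives (1).

The computation for the game shows that $\sum_\pi\int g_\pi=1$. The auction records just considered therefore have total probability 1. ∎

The computation also gives the winner's law conditional on the record. In the game, $x^w$ has its original law conditioned on $x^w>\theta^w$. In the auction, $z_w$ has its original law conditioned on $z_w>|\theta^w|$.

**Proof (Theorem 2).** In a plenary auction, all remaining outcomes have the same account. Their bids are therefore ordered like their budgets, and they are eliminated in increasing order of budget. By Lemma 1 and Theorem 1, $\Pr(\mathrm{PPE}=a)$ is the probability that $z_a$ is the largest budget, which is the stated integral. ∎

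**Proof (Theorem 3).** An exchangeable law is unchanged by an independent uniform permutation. It therefore suffices to treat a fixed list $\ell_1,\dots,\ell_N$, with $s_a=\ell_{\sigma(a)}$ for a uniformly random bijection $\sigma:O\to\{1,\dots,N\}$.

*The inequality.* Let $w(z)$ be the winner of the auction with budgets $z$, with ties broken by any fixed rule. This function does not depend on the sizes. By Theorem 1,
$$\Pr(s_w>t)=\int q_{w(z)}(z)\,dz,\qquad q_a(z)=\frac1{N!}\sum_{\sigma:\ \ell_{\sigma(a)}>t}\ \prod_{c\in O}f_{\ell_{\sigma(c)}}(z_c).$$
For the PPE, $w(z)$ is the outcome with the largest budget. It is thus enough to show that $z_a>z_b$ implies $q_a(z)\ge q_b(z)$.

In $q_a-q_b$, the bijections that give both $a$ and $b$ a size above $t$ cancel. We pair the others by exchanging $\sigma(a)$ and $\sigma(b)$. Writing $S=\ell_{\sigma(a)}$ and $s=\ell_{\sigma(b)}$, we get
$$q_a-q_b=\frac1{N!}\sum_{\sigma:\ S>t\ge s}\bigl[f_S(z_a)f_s(z_b)-f_s(z_a)f_S(z_b)\bigr]\prod_{c\ne a,b}f_{\ell_{\sigma(c)}}(z_c).\tag{4}$$
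If $z_a\ge s$, the second product in the bracket vanishes. Otherwise $z_b<z_a<s<S$, and the bracket is nonnegative because
$$(S-z_a)(s-z_b)-(s-z_a)(S-z_b)=(S-s)(z_a-z_b)>0.$$

*Strictness.* Now let $s$ and $S$ be the smallest and largest sizes in the list, and suppose that $s\le t<S$. If two players own nodes, some node $v$ has an offspring node $v'$ with a different owner. Let $i=p_v$ and $j=p_{v'}$. Pick outcomes $a$ and $c$ below different offspring of $v'$, and pick $b\in D(v)\setminus D(v')$.

Choose $\delta>0$ with $(n+1)\delta<s/4$ and $s+\delta<S$. Consider the box of budgets
$$z_a\in(s,s+\delta),\qquad z_b\in(s-\delta,s),\qquad z_c\in(s/2,\,s/2+\delta),$$
with all other budgets in $(0,\delta)$. Call these other outcomes small. We claim that $a$ loses the SPE auction.

A small outcome bids less than $\delta$, so every step in which one takes part has a price below $\delta$. As long as its account entries are all below $\delta$, each of $a,b,c$ bids more than its budget minus $n\delta$, hence more than $\delta$. So $a$ and $c$ become the last two outcomes below $v'$, and $b$ survives until $v$ is visited, each with all entries below $\delta$.

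At the last step at $v'$, the bid of $c$ lies between $s/2-n\delta$ and $s/2+\delta$, while $a$ bids more than $s-n\delta$. So $c$ is eliminated, and $\theta^a_j>s/2-n\delta$.

The steps at $v$ change only the $i$-th entries of the accounts. Throughout these steps, $a$ bids less than $s/2+(n+1)\delta<3s/4$, and $b$ bids more than $s-(n+1)\delta>3s/4$. Hence $a$ does not survive $v$, which proves the claim.

On the box, $a$ has the largest budget, and all other budgets are below the smallest size. Apply (4) to $a$ and the SPE winner $w(z)$. Any bijection that gives size $S$ to $a$ and size $s$ to $w(z)$ contributes a positive term, since $f_s(z_a)=0$ and all the other factors are positive. So $q_a>q_{w(z)}$ on a set of positive measure, and the inequality is strict. ∎

**Proof (Corollary 1).** 1. Let $U^a_i=\mu\{x':x'_i>x^a_i\}$. The vectors $U^a$ are independent, and their distribution function is the survival copula $C$ of $\mu$. They almost surely determine the preferences, and $d(x^a)=C(U^a)$. We may therefore replace $\mu$ by any law with atomless marginals and the same survival copula.

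Every $n$-dimensional Archimedean copula is the survival copula of some vector $RW$, where $W$ is uniform on the unit simplex and $R>0$ is independent of $W$ (McNeil and Nešlehová, 2009, Theorem 3.1). For independent coordinates one takes $R$ to be Gamma$(n)$, which gives independent exponentials.

For the law of $RW$, we have $d(x)=\mathbb E\,\psi_R(|x|)$, a nonincreasing function of $|x|$. The claim follows from Theorem 2, applied conditionally on the sizes, and from Theorem 3.

2. Take independent exponential payoffs, so that the profile of preferences is uniform and $d(x)=e^{-|x|}$. Given the profile, the coordinates of $U$ at the equilibrium outcome are independent uniform order statistics with means $r_i/(N+1)$. For either equilibrium, with $s$ the size of its pie,
$$\mathbb E[r_1\cdots r_n]=(N+1)^n\,\mathbb E\,e^{-s}.$$
For the PPE, this can be evaluated on the dictatorship. There $r_1=1$, and the other ranks are independent and uniform on $\{1,\dots,N\}$. For the SPE, it is strictly larger when two players own nodes, because Theorem 3 is then strict for every $t>0$. ∎

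**Proof (Theorem 4).** 1. Scale the sizes so that the largest is $s_a=1$. In the PPE auction, let $Y\le1$ be the largest of the other budgets. Given the other budgets, $a$ wins with probability $(1-Y)^{n-1}$. Otherwise the winner has budget $Y$, hence size at least $Y$. The conditional expected size is therefore at least
$$(1-Y)^{n-1}+\bigl(1-(1-Y)^{n-1}\bigr)Y=Y+(1-Y)^n\ge\rho_n.$$

2. Let $t^*=1-n^{-1/(n-1)}$, the minimizer in the definition of $\rho_n$. Take one pie of size 1 and $N-1$ pies of size $t^*$. As $N\to\infty$, we have $Y\to t^*$ in probability, so
$$\mathbb E\,s_{\mathrm{PPE}}=t^*+(1-t^*)\,\mathbb E(1-Y)^{n-1}\longrightarrow\rho_n.$$
By Theorem 3, no elimination procedure does better on average over the placements of this list. Each procedure therefore does no better for at least one placement.

3. On the trust tree, deal at random $\lfloor\sqrt M\rfloor$ pies of size 1, and give the other outcomes a fixed size $\delta<\min(\varepsilon,1)$. Let $M\to\infty$. The exit has size $\delta$ with probability tending to 1.

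Mary's best payoff tends to 1 in probability, so Peter's payoff at her choice tends to 0. His payoff at the exit is at least $\delta$ times an almost surely positive share, whose law does not depend on $M$. He therefore exits with probability tending to 1, and $\mathbb E\,s_{\mathrm{SPE}}\to\delta$. ∎

**Proof (Theorem 5).** Use the plenary procedure of Lemma 1 and the remark after the proof of Theorem 1. Given the record, $x^w-\theta^w$ is uniform on the simplex with sum $s_w-|\theta^w|$. Each of its coordinates has mean $(s_w-|\theta^w|)/n$. In the auction, $z_w-|\theta^w|$ has the same conditional mean, because $\int_\tau^s\psi_s(t)\,dt=\psi_s(\tau)(s-\tau)/n$. Hence
$$\mathbb E\,x_i^w=\mathbb E\,\theta_i^w+\mathbb E\bigl(z_w-|\theta^w|\bigr),\tag{5}$$
where the right side is computed in the auction.

Let $z_{(1)}<\dots<z_{(N)}$ be the ordered budgets, and put $z_{(0)}=0$. After step $k$, the common account of the remaining outcomes has total $z_{(k)}$. So step $k$ adds $z_{(k)}-z_{(k-1)}$ to the entry of $i_k$.

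For $z_{(k-1)}\le t<z_{(k)}$, the set $R_t=\{a:z_a>t\}$ is the set remaining before step $k$. Let $T_v$ be the length of the set of $t\ge0$ for which $R_t$ is nonempty and has last common ancestor $v$. Here the last common ancestor of $\{a\}$ is $a$ itself. Then
$$\theta_i^w=\sum_{v:\,p_v=i}T_v,\qquad z_w-|\theta^w|=\sum_{a\in O}T_a.\tag{6}$$

The condition $\emptyset\ne R_t\subseteq D(v)$ holds exactly when $\max_{a\notin D(v)}z_a\le t<\max_{a\in O} z_a$, an empty maximum being 0. The budgets have the same joint law as Peter's payoffs, so this interval has expected length $\Delta(v)$.

A node $v$ is the last common ancestor of $R_t$ when the condition holds for $v$ and for none of its offspring. The conditions for the offspring are mutually exclusive, and each implies the one for $v$. Thus $\mathbb E\,T_v=\Delta(v)-\sum_{v'\in F(v)}\Delta(v')$ for nodes, and $\mathbb E\,T_a=\Delta(a)$ for outcomes. Substituting in (6) and (5) gives the formula. ∎

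**Proof (Proposition 1).** Fix $\theta\in(0,\infty)^n$ and put $\tau_k=\theta_1+\dots+\theta_k$. Take one outcome $o$ of size 1, and $M$ outcomes of each of the sizes $\tau_1,\dots,\tau_n$. Let $M\to\infty$, and let $W$ have law $\nu$.

Under the dictatorship, Peter's best payoff outside $o$ tends to $\tau_n=|\theta|$, by full support. Since $W_1$ is atomless, $\Pr(\mathrm{PPE}=o)\to\Pr(W_1>|\theta|)$.

Now consider a chain of $n$ nodes. At the $k$-th node, player $k$ either takes one of the $M$ outcomes of size $\tau_k$ or passes. The last pass leads to $o$. Define $y_k$ recursively as the largest $x_k$ among the outcomes of the $k$-th node that satisfy $x_j>y_j$ for all $j<k$, and as 0 if there are none. By Definition 1, the PPE is $o$ exactly when $x^o>y$.

We show by induction that $y_k\to\theta_k$ in probability. On one side, $y_k\le(\tau_k-\sum_{j<k}y_j)_+$, which tends to $\theta_k$. On the other side, for small $\varepsilon>0$, the conditions
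$$x_j>\theta_j+\varepsilon\quad(j<k),\qquad x_k>\theta_k-n\varepsilon$$
define a nonempty relatively open subset of the simplex with sum $\tau_k$. With probability tending to 1, one of the $M$ payoff vectors falls in this subset, and $y_j<\theta_j+\varepsilon$ for all $j<k$. Then $y_k>\theta_k-n\varepsilon$.

On the chain, therefore, $\Pr(\mathrm{PPE}=o)\to\Pr(W>\theta)$. The hypothesis gives
$$\Pr(W>\theta)=\Pr(W_1>|\theta|)\qquad\text{for all }\theta>0.\tag{7}$$

Let a compact set $K$ and its translate $K+h$ both lie in the relative interior of the simplex, so that $|h|=0$. Choose $\theta$ slightly below the coordinatewise minimum of $K$, with $\theta>0$ and $\theta+h>0$.

By (7), the measures $B\mapsto\nu(\theta+B)$ and $B\mapsto\nu(\theta+h+B)$ on $(0,\infty)^n$ agree on all the orthants $\{x>u\}$ with $u\ge0$. These orthants form a generating $\pi$-system that contains the whole space, so the two measures are equal. Hence $\nu(K+h)=\nu(K)$.

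Thus $\nu$ is translation invariant inside the simplex, and is a multiple of Lebesgue measure there. It gives no mass to the boundary, because its coordinates are atomless. ∎

**Proof (Proposition 2).** The case $\alpha=1$ follows from Theorem 3. Let $\alpha\ne1$, and let $\varphi$ be the increasing map that sends the exponential law to the Gamma$(\alpha)$ law. The Gamma tail is asymptotic to $x^{\alpha-1}e^{-x}/\Gamma(\alpha)$, so
$$\varphi(u)=u+(\alpha-1)\ln(1+u)+O(1)\qquad\text{uniformly in }u\ge0.$$
Both equilibria are ordinal. If $(u_1,u_2)$ is the equilibrium payoff with exponential payoffs, the expected pie with Gamma payoffs is therefore
$$\mathbb E(u_1+u_2)+(\alpha-1)\Lambda+O(1),\qquad\Lambda=\mathbb E\ln(1+u_1)+\mathbb E\ln(1+u_2).\tag{8}$$

Let $M\to\infty$ and $L=\ln M$. We use trees on which both equilibria have $\mathbb E(u_1+u_2)=2L+O(1)$, and we distinguish two behaviours.

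- An equilibrium is *balanced* if $u_1,u_2\ge L/2$ with probability tending to 1. Then $\Lambda\ge(2-o(1))\ln L$.
- It is *lopsided* if $\mathbb E\,u_2=O(1)$. Then $\Lambda\le\ln L+O(1)$, by Jensen's inequality.

*Case $\alpha>1$.* Peter picks one of $M$ nodes, at each of which Mary picks one of $M$ outcomes. Each player's choices are independent of the other's payoffs. At the SPE, each $u_i$ is thus distributed as the maximum of $M$ exponentials, so the SPE is balanced, with expected total $2H_M$.

By Theorem 5, the PPE has expected total $1+H_{M^2}$, and $\mathbb E\,u_2=M(H_{M^2}-H_{M^2-M})\le2$. So the PPE is lopsided.

*Case $\alpha<1$.* Peter takes one of $M$ exits or passes to Mary. She picks one of two nodes, at each of which Peter picks one of $M^2$ outcomes. Here $N=M+2M^2$, and the PPE has expected total $1+H_N$.

At the SPE, Mary's choice is independent of Peter's payoffs, so $\mathbb E\,u_1\ge H_{M^2}$. The expected total is at most $1+H_N$, by Theorem 3. It is therefore $2L+O(1)$, and the SPE is lopsided.

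At the PPE, $u_1$ is at least Peter's best exit payoff, and $u_2\ge\theta_2^w$. By (6), $\theta^w_2$ has the law of $T_v$, where $v$ is Mary's node. Now $T_v$ is at least the smaller of the top budgets in the two groups of $M^2$ outcomes, minus the top budget among the exits. The budgets are independent exponentials, so this difference, divided by $L$, tends to 1 in probability. So the PPE is balanced.

In both cases, (8) gives
$$\mathbb E\,s_{\mathrm{SPE}}-\mathbb E\,s_{\mathrm{PPE}}\ge(|\alpha-1|-o(1))\ln L,$$
which is positive for large $M$. ∎

## 7 Annex - Biped Games: a check by hand

Up to exchanging Mary's two outcomes, there are 18 biped games. We group them as Fourny et al. (2014) do, by the rank of the exit for Peter. Each entry below is Peter's average rank times Mary's, the two ranks being independent within each group.

| Rank of the exit for Peter | Games | PPE | SPE |
|---|---|---|---|
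| Best | 6 | $1\times2$ | $1\times2$ |
| Middle, and the players rank $b,c$ alike | 3 | $1\times\frac43$ | $1\times\frac43$ |
| Middle, and they rank $b,c$ oppositely | 3 | $1\times\frac83$ | $2\times2$ |
| Worst | 6 | $\frac32\times\frac43$ | $\frac32\times\frac43$ |

The products add up to 36 for the PPE and to 40 for the SPE. The averages are $2=(N+1)/2$ and $20/9$, in agreement with Corollary 1.
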